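# Deliberate Congestion: Bayesian Dynamic Pricing in Large Queues with Unknown Delay Costs

Claude

*Autonomous unpublished manuscript*

A provider learns how much her customers dislike waiting only by making some of them wait. We determine how much congestion she should create for this purpose in an observable, capacity-constrained $M/M/1$ queue with service rate $\mu\to\infty$ and discount rate $\beta$. Valuations have a known, smooth, regular distribution. Delay costs are independent of valuations and have an unknown distribution on a known interval.

For $\mu^{-7/9}\ll\beta\ll\mu^{-1/15}$, the minimax regret is $(C^*+o(1))(\mu/\beta)^{3/8}$, with $C^*$ in closed form. The optimal Bayes regret is asymptotically the same for every continuous prior density on the proportion of patient customers that is supported away from 0 and 1. Under such a prior, every asymptotically optimal policy builds and drains one very long queue with a $\sin^2$ profile, and certainty equivalence and Thompson sampling are worse by an unbounded factor. For a Bernoulli prior we obtain the exact asymptotic regret and the same profile whenever $\beta\ll\mu^{-1/15}$ is at most polynomially small.

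*Key words:* Bayesian learning; delay costs; dynamic pricing; heavy traffic; regret

## 1. Introduction

Congestion-dependent prices are computed from customers' delay costs, which providers rarely know. Afèche and Ata (2013) formulated the resulting Bayesian problem. They solve it for a queue with one waiting position and study longer queues numerically. In closing they raise heterogeneous valuations, general delay cost distributions, and asymptotic optimality. This paper takes up the three together and asks two questions. First, how much revenue must a large system give up to learn its customers' delay costs? Second, what does an optimal Bayesian policy do to the queue?

Dispersed valuations change the problem. If all customers have the same known valuation, a suitable price reveals a customer's type at any positive wait. If valuations are smoothly distributed, a purchase decision carries information only in proportion to the square of the wait. A well-priced large system has very short waits, so it suppresses the data needed to price it.

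We show that the provider should then use the queue itself as her experiment. Under the assumptions of §3, acquiring Fisher information $I$, with $1\ll I\ll\mu^{4/9}$, before ordinary fluctuations supply it costs an explicit constant times $\mu^{2/5}I^{3/5}$. The cheapest experiment is asymptotically unique: one markdown followed by one markup, which sends the queue along the extremal function of Nash's inequality.

For $\mu^{-7/9}\ll\beta\ll\mu^{-1/15}$ and a continuous prior, this solves the Bayesian problem to first order, without a buffer limit. With $N=\mu/\beta$, the optimal regret is $C^*N^{3/8}$, and $C^*$ depends on neither the prior nor the delay costs. The optimal experiment makes the queue longer than an informed provider's by a factor of order $N^{1/4}$. Policies that always price optimally for some estimate do much worse, losing at least order $N^{1/2}$ when $\beta=\mu^{-1/3}$.

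## 2. Literature Review

Our model descends from Naor (1969) and Chen and Frank (2001), and is closest to Afèche and Ata (2013). They find that faster service can ensure eventual learning. We study what learning costs, and find that the cost grows with the service rate when valuations are dispersed.

*Pricing large queues with known demand.* Kim and Randhawa (2018) show that dynamic pricing reduces the revenue loss due to variability from order $\mu^{1/2}$ to order $\mu^{1/3}$. Qu and Varma (2026) extend the lower bound to all admissible policies. The scaling in Proposition 1 is due to Kim and Randhawa, and Riccati equations like ours are familiar from drift control (e.g., Ata and Barjesteh 2023). Our regret is of smaller order than the benchmark's own loss, so we need sensitivity estimates for the exact optimal prices.

*Learning in queues.* Chen et al. (2024) learn prices and capacity by gradient methods. Chen et al. (2026) learn queue-length thresholds for a fixed price menu under nonparametric demand, with square-root regret up to logarithms. Inoue et al. (2023) estimate impatience, and Li et al. (2023) study price experiments under congestion. These papers have different unknowns or objectives. To our knowledge, no earlier work determines the congestion that an optimal learner creates.

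*Pricing and sequential design.* Incomplete learning goes back to Rothschild (1974). Square-root regret is typical when the optimal action is uninformative (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014), while state variation can supply enough information by itself (den Boer and Zwart 2015). We borrow pilot experiments from Kiefer and Sacks (1963), change of measure from Lai and Robbins (1985), and the van Trees method from Gill and Levit (1995) and Keskin and Zeevi (2014).

## 3. Model

A first-in-first-out $M/M/1$ queue has service rate $\mu$ and arrival rate $\lambda\mu$, and starts empty. A customer has a valuation $V\sim F$ and an independent delay cost $c\sim G$ on $[c_L,c_H]$, where $0<c_L<c_H$. If he finds $n$ customers and price $p$, he buys exactly when $V-cn/\mu\ge p$. There is no reneging. Write $\bar F=1-F$.

**Assumption 1.** *$F\in C^3(\mathbb R)$, and its density $f$ is positive exactly on a bounded interval $(R_0,R)$ with $R_0\ge0$. There the virtual valuation $\varphi(p)=p-\bar F(p)/f(p)$ has a positive derivative. Capacity binds: $\lambda>1$, and the price $p^*$ with $\lambda\bar F(p^*)=1$ satisfies $\gamma:=\varphi(p^*)>0$.*

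An example is Beta$(4,4)$ valuations with $\lambda=2$. Define

$$s=\lambda f(p^*),\qquad \kappa=\frac{\varphi'(p^*)}{2s},\qquad J=\frac{\lambda s^2}{\lambda-1}.\tag{1}$$

With $P(a)=\bar F^{-1}(a/\lambda)$, the revenue from selling at $1+u$ times capacity with no wait is

$$(1+u)P(1+u)=p^*+\gamma u-\kappa u^2+o(u^2).\tag{2}$$

We call $G$ the *demand scenario* and denote its mean by $\theta$. Let $G_\theta$ be the scenario with mean $\theta$ that has only patient ($c_L$) and impatient ($c_H$) customers. Fix a compact interval $\Theta\subset(c_L,c_H)$. A *continuous prior* selects $G_\theta$ according to a fixed continuous density $\Pi$ on $\Theta$. A *Bernoulli prior* gives probabilities $\alpha\in(0,1)$ and $1-\alpha$ to two values $\theta_o<\theta_p$ in $\Theta$.

The provider knows everything except $G$ and observes all arrivals, purchases, and departures. She posts prices in $[0,R]$ by any nonanticipating, possibly randomized, policy. The price $R$ rejects everyone. Her *regret* is the optimal expected discounted revenue for known $G$ minus her own. Its average under a prior is the *Bayes regret*.

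We let $\mu\to\infty$ and $\beta\to0$ with the other primitives fixed, and write $a\ll b$ for $a/b\to0$. From now on time is measured in mean service times. Put

$$h=1/\mu,\qquad \ell=\mu^{1/3},\qquad N=\mu/\beta,\qquad L=\lceil\ell\log^2\ell\rceil,\qquad \bar L=\lfloor\ell^{5/2}\rfloor .$$

The service rate is then 1 and the discount rate is $1/N$. The sales rate in state $n$ is $D_G(p,hn)$, where $D_G(p,w)=\lambda\int\bar F(p+cw)\,G(dc)$. The queue length $X_t$ never exceeds $\bar n=\lceil R\mu/c_L\rceil$, at which nobody buys.

## 4. Optimal Dynamic Pricing Under Known Demand Scenario

Let $v_n$ be the optimal value in state $n$, let $d_n=v_n-v_{n+1}$, and set $d_{-1}=0$. The Bellman equation is

$$v_n/N=H_G(d_n,hn)+d_{n-1},\qquad H_G(d,w)=\max_{0\le p\le R}D_G(p,w)(p-d).\tag{3}$$

Let $p_n(G)$ be an optimal price, $a_n$ its sales rate, and $y_n=d_n-\gamma$. The loss from posting $p$ is

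$$\Delta_G(n,p)=H_G(d_n,hn)-D_G(p,hn)(p-d_n)\ge0 .$$

Write $\Delta_t=\Delta_G(X_t,p_t)$. By Dynkin's formula, every policy has

$$\text{regret}=\mathbb E\int_0^\infty e^{-t/N}\Delta_t\,dt.\tag{4}$$

Let $-\omega\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$. Let $\psi(x,\theta)$ be the positive multiple of $\mathrm{Ai}((\theta/4\kappa)^{1/3}x-\omega)$ with $\int_0^\infty\psi^2dx=1$, and put

$$\Gamma(\theta)=\omega(4\kappa\theta^2)^{1/3},\qquad Y(x,\theta)=-4\kappa\,\frac{\partial_x\psi}{\psi},\qquad B(\theta)=\frac{\Gamma(\theta)}{9\theta^2}.$$

Below, "locally" means uniformly for $n/\ell$ in compact subsets of $(0,\infty)$. All estimates in this section are uniform in the scenarios.

**Proposition 1.**

1. *$\ell y_n-Y(n/\ell,\theta)\to0$ locally.*
2. *$|y_n|\le C\big(1/(n+1)+\sqrt{hn}\big)$ for $n\le\bar L$.*
3. *For each $\eta\in(0,1)$ there is $M$ such that, for large $\mu$, $y_n\ge2(1-\eta)\sqrt{\kappa\theta hn}$ whenever $M\ell\le n\le\bar L$.*

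An informed provider thus holds a queue of order $\ell$. To *commit to* a scenario $G'$ means to post $p_n(G')$ for $n<L$ and reject at $n=L$, starting from an empty system.

**Proposition 2.** *Let $G,G'$ have means $\theta,\theta'$, and put $\delta=|\theta-\theta'|+\ell^{-2/3}$.*

1. *$|p_n(G)-p_n(G')|\le C\delta(n+1)/\ell^2$ for $n\le L$.*
2. *$2\kappa s\ell\,[p_n(G)-p_n(G')]=Y(n/\ell,\theta)-Y(n/\ell,\theta')+o(\delta)$ locally.*
3. *Under $G$, committing to $G'$ has regret at most $C\delta^2N/\ell^2$. If $\delta\to0$, the regret is $[B(\theta)(\theta-\theta')^2+o(\delta^2)]N/\ell^2$.*

At this precision only the mean delay cost needs to be learned.

## 5. The Cost of Learning Through Congestion

At prices near $p^*$, a queue of length $n$ yields Fisher information about $\theta$ at rate approximately $Jh^2n^2$. Choose an information scale $I$ with $1\ll I\ll\ell^{4/3}$, and define

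$$Q=I^{2/5}\ell^{9/5},\qquad \tau=I^{1/5}\ell^{12/5},\qquad \rho=I^{3/5}\ell^{6/5},\qquad \nu=I^{1/5}\ell^{-3/5}.\tag{5}$$

These are the scales of an experiment's height, duration, cost, and slope. They satisfy

$$Q^2/\tau=hQ\tau=\rho,\qquad h^2Q^2\tau=\rho^2/\tau=I,\qquad Q/\tau=h\tau=\rho/Q=\sqrt{hQ}=\nu,$$

as well as $\nu\ll\ell^{-1/3}$, $\nu^4I\to0$, and $\rho\ll\ell^2$.

By (2), a queue path $Q\zeta(t/\tau)$ should cost $\rho\,\mathcal E_\theta(\zeta)$ and yield information $IJ\int\zeta^2$, where

$$\mathcal E_\theta(\zeta)=\kappa\int\zeta'^2+\theta\int\zeta .$$

Put $A(\theta)=5\big(\pi^2\kappa\theta^4/(432J^3)\big)^{1/5}$. For $i>0$, let $\hat e=A(\theta)i^{3/5}$ and define

$$\zeta_{\theta,i}(r)=\hat z\sin^2(\pi r/\hat r)\,\mathbf 1\{0\le r\le\hat r\},\qquad \hat z=\Big(\frac{16\hat e^2}{25\pi^2\kappa\theta}\Big)^{1/3},\qquad \hat r=\frac{8\hat e}{5\theta\hat z}.\tag{6}$$

**Lemma 1.** *A nonnegative $\zeta\in H^1(\mathbb R)\cap L^1(\mathbb R)$ with $J\int\zeta^2=i>0$ satisfies $\mathcal E_\theta(\zeta)\ge A(\theta)i^{3/5}$, with equality exactly for translates of $\zeta_{\theta,i}$. If a sequence of such functions has $J\int\zeta_k^2\to i$ and $\mathcal E_\theta(\zeta_k)\to A(\theta)i^{3/5}$, then suitable translates converge uniformly to $\zeta_{\theta,i}$.*

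### 5.1. A Price Pulse

Given a guess $\theta_0\in[c_L,c_H]$ and a level $i$, let $x(t)=Q\zeta_{\theta_0,i}(t/\tau)$. A *pulse* starts with an empty system, posts the deterministic prices

$$p(t)=P(1+x'(t))-\theta_0hx(t),\qquad 0\le t\le\hat r\tau,$$

and then rejects customers until the system is empty again. From the arrivals at times $t_j\le\hat r\tau$ it computes

$$\hat\theta=\theta_0-\frac{\sum_jx(t_j)\big[\mathbf 1\{j\text{ buys}\}-\bar F(p(t_j)+\theta_0hX_{t_j-})\big]}{sh\int x^2}.\tag{7}$$

**Proposition 3.** *The following hold uniformly in $G$, $\theta_0$, and $i$ in a compact subset of $(0,\infty)$.*

1. *During the pulse $\sup|X_t-x(t)|=O_P(\nu Q)$, and $\mathbb E\int\Delta_t\,dt\le\rho\,[A(\theta_0)i^{3/5}+C|\theta-\theta_0|+o(1)]$.*
2. *$\hat\theta-\theta=Z+Z'$, where $\mathbb EZ^2=(1+o(1))/(iI)$, $\|Z\|_4\le CI^{-1/2}$, and $\|Z'\|_4\le C(\nu|\theta-\theta_0|+\nu^2)$.*

### 5.2. No Policy Learns More Cheaply

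Let $\mathcal L_j(\theta)$ be the probability under $G_\theta$ of the decision that customer $j$ made, given the price and queue he saw. It is affine in $\theta$. Define the information gathered and the loss incurred at long queues by

$$\mathcal I_t=\sum_{t_j\le t}\max_{\theta\in\Theta}\Big(\frac{\mathcal L_j'(\theta)}{\mathcal L_j(\theta)}\Big)^2,\qquad S_t=\int_0^t\Delta_u\mathbf 1\{X_u\ge L\}\,du .$$

The likelihood $\mathcal L=\prod_{t_j\le t}\mathcal L_j$ satisfies $-(\log\mathcal L)''\le\mathcal I_t$ on $\Theta$.

We say that the queue *follows $\zeta_{\theta,i}$ on $[0,T]$* if there is a random interval $[t_0,t_0+\hat r\tau]\subset[0,T]$ with

$$\sup_{t\le T}\big|X_t/Q-\zeta_{\theta,i}((t-t_0)/\tau)\big|\to0\quad\text{in probability.}$$

**Proposition 4.** *Let the scenario be $G_\theta$, with $\theta$ drawn from any distribution on $\Theta$. Suppose $\tau\ll T\ll I\ell^4$ and $\mathbb E\int_0^T\Delta_t\,dt=O(\rho)$.*

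1. *$\mathcal I_T=O_P(I)$ and $S_T/\rho\ge A(\theta)(\mathcal I_T/I)^{3/5}-o_P(1)$.*
2. *Suppose also that $\mathcal I_T/I\ge i(\theta)-o_P(1)$ and $S_T/\rho\le A(\theta)i(\theta)^{3/5}+o_P(1)$ for a continuous function $i>0$. Then the queue follows $\zeta_{\theta,i(\theta)}$ on $[0,T]$.*

Because the exponent $3/5$ is below one, a single large pulse is cheaper than several small ones.

## 6. Optimal Dynamic Pricing Under Unknown Demand Scenario

### 6.1. Continuous Priors and the Worst Case

In this subsection assume

$$\mu^{-7/9}\ll\beta\ll\mu^{-1/15},\qquad\text{equivalently}\qquad \ell^{16/5}\ll N\ll\ell^{16/3}.\tag{8}$$

Take $I=N^{5/8}/\ell^2$. Then $Q=N^{1/4}\ell$, $\tau=N^{1/8}\ell^2$, and $\rho=N^{3/8}=N/(\ell^2I)$.

A pulse of level $i$ followed by commitment costs about $\rho\,[A(\theta)i^{3/5}+B(\theta)/i]$. The minimum of the bracket is $8(A/5)^{5/8}(B/3)^{3/8}$, in which $\theta$ cancels. It equals

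$$C^*=8\Big(\frac{\pi\kappa}{1458}\Big)^{1/4}\Big(\frac{\omega}{J}\Big)^{3/8}\approx2.37\,\kappa^{1/4}J^{-3/8},\tag{9}$$

and is attained only at $i^*(\theta)=8B(\theta)/(3C^*)$.

The *pulse policy* has three stages, with estimates projected onto $[c_L,c_H]$.

1. Run a pilot pulse with guess $c_L$, level 1, and $\sqrt I$ in place of $I$. Call its estimate $\theta_1$.
2. Run a pulse with guess $\theta_1$ and level $i^*(\theta_1)$. Call its estimate $\theta_2$.
3. Commit to $G_{\theta_2}$.

**Theorem 1.** *Under Assumption 1 and (8), the pulse policy has regret at most $(C^*+o(1))N^{3/8}$, uniformly over all distributions $G$ on $[c_L,c_H]$. For each continuous prior, every policy has Bayes regret at least $(C^*-o(1))N^{3/8}$. Hence the minimax regret and the optimal Bayes regret both equal $(C^*+o(1))(\mu/\beta)^{3/8}$.*

**Theorem 2.** *Under Assumption 1 and (8), fix a continuous prior and policies with Bayes regret $(C^*+o(1))N^{3/8}$. For every fixed $r>0$, the queue follows $\zeta_{\theta,i^*(\theta)}$ on $[0,rN]$.*

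Theorem 2 applies in particular to exactly optimal Bayesian policies. Since $r$ is arbitrary, the pulse occurs at the very start of the effective horizon and is not repeated on that time scale. Its height exceeds $\mu^{3/5}$, which is longer than even the $\mu^{1/2}$ queues of static pricing. Price distortion, compensation for waiting, and later mispricing contribute to the regret in the ratio $1:4:3$.

Call a policy *plug-in* if it always posts $p_{X_t}(\hat G_t)$ for some scenario $\hat G_t$ chosen from the data, possibly at random. Certainty equivalence, Thompson sampling, and the optimistic choice of a scenario are examples.

**Proposition 5.** *Under Assumption 1, (8), and a continuous prior, every plug-in policy has Bayes regret at least a positive constant times $\min\{N/\ell^2,\ell^2\}$.*

This bound is of larger order than $N^{3/8}$ throughout (8), and equals $N^{1/2}$ at $\beta=\mu^{-1/3}$.

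### 6.2. The Bernoulli Prior

For the two-point prior used by Afèche and Ata (2013), a pulse remains asymptotically optimal for far more patient providers. Put

$$\Lambda=\log\frac{\min\{N,\mu^{4/3}\}}{\mu^{16/15}},\qquad i_0=\frac{2}{(\theta_p-\theta_o)^2}.$$

**Theorem 3.** *Under Assumption 1 and a Bernoulli prior, let $\mu^{-k}\le\beta\ll\mu^{-1/15}$ for some fixed $k$. The optimal Bayes regret is*

$$(1+o(1))\,[\alpha A(\theta_o)+(1-\alpha)A(\theta_p)]\;\mu^{2/5}(i_0\Lambda)^{3/5}.$$

*With $I=\Lambda$, the queue under any policies attaining this follows $\zeta_{\theta,i_0}$ on $[0,\min\{N,\mu^{4/3}\}/\Lambda]$.*

## 7. Concluding Remarks

In the regimes studied, an optimal Bayesian provider creates congestion that she would avoid under every known scenario. Its size, shape, and cost are explicit.

The results have limits. They are asymptotic, and they require a known valuation distribution, independence of valuations and delay costs, and first-in-first-out service. Assumption 1 excludes a common valuation, so we do not settle the numerical observations of Afèche and Ata (2013).

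One end of (8) is sharp. If $\mu^{-1/15}\ll\beta\ll1$, Proposition 2 shows that committing to an arbitrary scenario already has regret $o(N^{3/8})$. At the other end, ordinary fluctuations supply as much information as the pulse, and we prove nothing beyond that point for continuous priors.

## Appendix. Proofs

Here $c$ and $C$ denote positive constants that may change from line to line, and statements hold for large $\mu$.

### A.1. Known Demand Scenario

On $(R_0,R)$ the derivative of $\bar F(p)(p-d)$ is $-f(p)(\varphi(p)-d)$, and $\varphi$ increases from $-\infty$ to $R$. So for $w=0$ and $d\in[0,p^*]$, the maximum in (3) is attained only at $\varphi^{-1}(d)$, with a negative second derivative. The objective is $C^3$ uniformly in $G$. Compactness and the implicit function theorem give the following for $d\in[0,p^*]$ and small $w$.

**(P1)** The maximizer $\tilde p$ is unique, stays in a compact subset of $(R_0,R)$, and is uniformly $C^2$ in $(d,w)$. At $(\gamma,0)$ it equals $p^*$ and has $d$-derivative $1/(2\kappa s)$. Its sales rate $-\partial_dH_G$ is bounded away from zero, is nonincreasing in $d$, and equals $1-y/(2\kappa)+O(y^2+w)$ at $d=\gamma+y$.

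**(P2)** The loss from any price $p\in[0,R]$ lies between $c(p-\tilde p)^2$ and $C(p-\tilde p)^2$. It is $(\kappa s^2+o(1))(p-\tilde p)^2$ as $(p,d,w)\to(p^*,\gamma,0)$.

Put $\Psi(y,w)=H_G(\gamma+y,w)-(p^*-\gamma)+y$. Near the origin, the envelope theorem gives

$$\Psi(y,w)=y^2/(4\kappa)-\theta w+O(|y|^3+|y|w+w^2).\tag{10}$$

The function $H_G$ is convex and nonincreasing in $d$, is Lipschitz in $w$, and satisfies $H_G(\gamma,w)\le H_G(\gamma+c_Lw,0)$. Hence, on bounded sets,

$$\Psi(y,w)\ge cy^2-Cw,\qquad \Psi(0,w)\le-cw.\tag{11}$$

**Proof of Proposition 1.** A provider who starts with $n$ customers can imitate the sales rates of one who starts with $n+1$, at weakly higher prices. So $d_n\ge0$. By (11) and $N\gg\mu$, the function $Np^*-\gamma n$ is a supersolution of (3). Hence $v_n\le Np^*$, and (3) gives $d_n\le p^*$.

Put $g_n=p^*-v_n/N$, so that $0\le g_0\le g_n\le g_0+o(hn)$. Equation (3) becomes

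$$y_n-y_{n-1}=g_n+\Psi(y_n,hn),\qquad y_{-1}=-\gamma.\tag{12}$$

Equivalently, $y_{n-1}=\Phi_n(y_n)$, where $\Phi_n(y)=y-g_n-\Psi(y,hn)$ is nondecreasing. Since $\Phi_{\bar n}$ is constant, we may set $y_{\bar n}=0$.

*Part 2.* Fix $n\le\bar L$ and let $a=K\sqrt{h(n+1)}$ with $K$ large. By (11), $\Phi_k(y)\le y-cy^2$ for $k\le2n+1$ and $a\le|y|\le R$.

If $y_n>a$, monotonicity gives $y_k>a$ for $n<k\le2n+1$, and then $1/y_{k-1}-1/y_k\ge c$ on this range. If $y_n<-a$, then $-\gamma\le y_k<-a$ and $1/|y_k|-1/|y_{k-1}|\ge c$ for $0\le k\le n$. In both cases summing gives $|y_n|\le C/(n+1)$, which proves part 2.

Summing (12) over $\ell<n\le2\ell$ now bounds $g_0$. Using also $y_k-y_{k-1}\ge-Chk$, we get, for each fixed $M$,

$$g_0\le C/\ell^2,\qquad y_n\le C_M/\ell\quad(n\le M\ell).\tag{13}$$

*Part 3.* By (11) and (13), $\Phi_k(0)\ge0$ for $k\ge M\ell$ if $M$ is large. Backward induction from $\bar n$ gives $y_k\ge0$ there.

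Let $a=2(1-\eta)\sqrt{\kappa\theta hn}$. For large $M$, (10) gives $g_k+\Psi(y,hk)\le-\eta\theta hn/2$ for $n\le k\le2n$ and $0\le y\le a$. If $y_n<a$, monotonicity gives $y_k<a$ on this range. Then $y_{2n}\le a-\eta\theta hn^2/2$, which is negative for large $M$. This is a contradiction.

*Part 1.* Take a subsequence along which $\theta$ converges and $\ell^2g_0\to\Gamma_0$. By part 2 and (12), the linear interpolants of $n/\ell\mapsto\ell y_n$ are locally bounded and equi-Lipschitz. Any limit $Y$ is nonnegative for large $x$ and solves

$$Y'=\Gamma_0+Y^2/(4\kappa)-\theta x\quad\text{on }(0,\infty).\tag{14}$$

So $\psi=\exp(-\int Y/4\kappa)$ is positive, is eventually nonincreasing, and solves $4\kappa\psi''=(\theta x-\Gamma_0)\psi$. It is therefore a multiple of $\mathrm{Ai}((\theta/4\kappa)^{1/3}(x-\Gamma_0/\theta))$.

Suppose $\psi(0)>0$. Then $Y>-K$ on $(0,1]$ for some $K>0$. For $k\le\ell$ and $|y|\le2K/\ell$ we have $\Phi_k(y)\ge y-C_K/\ell^2$. Iterating backward from $n=\lfloor\eta\ell\rfloor$, with $\eta$ small, gives $y_{-1}\ge-2K/\ell$. This contradicts $y_{-1}=-\gamma$. Thus $\psi(0)=0$, and positivity forces $\Gamma_0=\Gamma(\theta)$. ∎

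A dot denotes $\partial_\theta$.

**Lemma 2.** *We have $\int x\psi^2=\dot\Gamma$, $\ \dot Y(x)=\psi(x)^{-2}\int_0^x(\dot\Gamma-u)\psi(u)^2du>0$, and $\int\dot Y^2\psi^2=4\kappa B$.*

*Proof.* Differentiating (14), with $\Gamma_0=\Gamma(\theta)$, gives $(\psi^2\dot Y)'=(\dot\Gamma-x)\psi^2$. Also $\psi^2\dot Y=-4\kappa(\psi\dot\psi'-\psi'\dot\psi)$ vanishes at $0$ and $\infty$. This proves the first two claims. Since $\dot Y=-4\kappa(\dot\psi/\psi)'$, integration by parts gives

$$\frac1{4\kappa}\int\dot Y^2\psi^2=\int\psi\dot\psi\,(\dot\Gamma-x)=-\ddot\Gamma/2=B.\qquad∎$$

**Lemma 3.** *Consider a birth–death chain on $\{0,\dots,K\}$, $L\le K\le\bar L$, with death rate 1 and stationary law $m$. Suppose its birth rates satisfy $c\le b_n\le C$, with $b_n\ge1-C/\ell$ for $n\le M\ell$ and $b_n\le1-c\sqrt{hn}$ for $M\ell<n<K$.*

1. *$m_k\le Cm_n$ for $k\le n\le M\ell+1$, and $m_k\le m_ne^{-c\sqrt{hn}(k-n)}$ for $M\ell<n\le k$. Also $\sum_{k\ge n}m_k\le Ce^{-cn/\ell}$.*
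2. *If $\ell(1-b_n)-Y(n/\ell,\theta)/(2\kappa)\to0$ locally, then $\ell m_n-\psi(n/\ell,\theta)^2\to0$ locally, and $\ell m_n\le Ce^{-cn/\ell}$.*
3. *For $|u|\le1$, the generator maps some function $U$ to $m(u)-u$, where $|U_{n+1}-U_n|\le C\ell$ and $|U_n|\le C\ell^{11/4}$.*

*Proof.* Part 1 follows from $m_{n+1}=b_nm_n$. In part 2 this relation gives $m_{\lfloor\ell x\rfloor}/m_{\lfloor\ell\rfloor}\to\psi(x)^2/\psi(1)^2$, and part 1 supplies domination. For part 3 take $U_0=0$ and

$$m_{n+1}(U_{n+1}-U_n)=\sum_{k\le n}m_k(m(u)-u_k)=-\sum_{k>n}m_k(m(u)-u_k).$$

Use the first sum for $n\le M\ell$ and the second otherwise. This gives $|U_{n+1}-U_n|\le C\ell(1+n/\ell)^{-1/2}$, which implies both bounds. ∎

By (P1), (13), and Proposition 1, the optimal rates $a_n$ satisfy all hypotheses of Lemma 3. So do rates $a_n+O(hn)$.

**Proof of Proposition 2.** Let $K=\lfloor\ell^{3/2}\rfloor$, use primes for quantities under $G'$, and put $e_n=y_n-y_n'$. Subtracting the two versions of (12) gives

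$$b_ne_n-e_{n-1}=g_0-g_0'+r_n,\qquad r_n=(H_G-H_{G'})(d_n',hn)+\frac1N\sum_{k<n}e_k,$$

with $e_{-1}=0$. Here $b_n$ is the average of $-\partial_dH_G(\cdot,hn)$ between $d_n$ and $d_n'$, so Lemma 3(1) applies to these rates.

We have $D_G-D_{G'}=-\lambda f(p)(\theta-\theta')w+O(w^2)$. For $n\le K$, Proposition 1(2) gives $\sum_{k<n}|e_k|\le C\ell^{1/4}(1+n/\ell)$. Since $N\ge\ell^3$ and $\delta\ge\ell^{-2/3}$,

$$|r_n|\le C\delta\ell^{-2}(1+n/\ell),\qquad r_n=-(\theta-\theta')hn+o(\delta\ell^{-2})\ \text{ locally}.$$

Multiplying the recursion by $m_n$ and summing gives

$$m_{n+1}e_n=\sum_{k\le n}m_k(g_0-g_0'+r_k)=m_Ke_{K-1}-\sum_{n<k<K}m_k(g_0-g_0'+r_k).\tag{15}$$

Taking $n=K-1$ shows $g_0-g_0'=-\sum_{k<K}m_kr_k+O(e^{-c\sqrt\ell})=O(\delta\ell^{-2})$. The first form of (15) for $n\le M\ell$, and the second for $M\ell<n\le L$, now give $|e_n|\le C\delta(n+1)/\ell^2$.

Next, $\ell e_n=Y(n/\ell,\theta)-Y(n/\ell,\theta')+o(\delta)$ locally. It suffices to check this along subsequences where $\theta$ and $\theta'$ converge. If the limits differ, use Proposition 1(1). If they agree, Lemmas 2 and 3(2) give $\ell^2(g_0-g_0')=(\theta-\theta')\dot\Gamma+o(\delta)$. Then (15) gives $\ell e_n=(\theta-\theta')\dot Y(n/\ell)+o(\delta)$, as required.

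At fixed $(d,w)$, the first-order conditions for $G$ and $G'$ differ by $O(|\theta-\theta'|w+w^2)$, and hence so do the maximizers. With (P1), this proves parts 1 and 2.

For part 3, the committed queue has birth rates $a_n'+O(hn)$. Let $m$ be its stationary law and $\tilde m$ its normalized discounted occupation law. The chain starts at zero, so $\tilde m$ is stochastically smaller than $m$. Lemma 3(3) and Dynkin's formula bound their total variation distance by $C\ell^{11/4}/N\to0$. By (4), the regret is

$$N\sum_{n<L}\tilde m_n\Delta_G(n,p_n(G'))+O(Ne^{-c\log^2\ell}).\tag{16}$$

By (P2) and part 1, each loss is at most $C\delta^2(n+1)^2/\ell^4$, which gives the first bound. If $\delta\to0$, part 2 shows that the loss is locally $[(\theta-\theta')^2\dot Y^2/(4\kappa)+o(\delta^2)]/\ell^2$. Lemmas 2 and 3(2) finish the proof. ∎

### A.2. The Cost of Learning

**Proof of Lemma 1.** The sharp Nash inequality on the line (Carlen and Loss 1993; see also Bouin et al. 2018, Theorem 1.1) states that

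$$\Big(\int\zeta^2\Big)^3\le\frac{27}{16\pi^2}\Big(\int\zeta'^2\Big)\Big(\int|\zeta|\Big)^4.$$

Equality holds exactly for translates, dilates, and multiples of $(1+\cos\pi r)\mathbf 1\{|r|\le1\}$. Combine it with $a+b\ge5(a(b/4)^4)^{1/5}$, where equality requires $b=4a$. This gives the inequality and the equality case (6).

Stability follows from the splitting argument of Lions (1984). Translate $\zeta_k$ so that its maximum, which is at least $\int\zeta_k^2/\int\zeta_k\ge c$, is at zero. A subsequence converges locally uniformly to some $\zeta$ with $i_1:=J\int\zeta^2\in(0,i]$.

Given $\eta>0$, choose $M$ with $\zeta<\eta$ outside $(-M,M)$. For large $k$, the function $(\zeta_k-\eta)^+$ vanishes at $\pm M$, and its squared norm is at least $\int\zeta_k^2-C\eta$. Apply the inequality separately to its parts inside and outside $[-M,M]$. Letting $k\to\infty$ and then $\eta\to0$ gives $i_1^{3/5}+(i-i_1)^{3/5}\le i^{3/5}$, so $i_1=i$.

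Thus $\zeta_k\to\zeta$ in $L^2$, and uniformly because the derivatives are bounded in $L^2$. By lower semicontinuity, $\zeta$ attains equality. ∎

**Proof of Proposition 3.** For $t\le\hat r\tau$, Taylor expansion shows that the sales rate is $1+x'(t)+e_t$, where

$$|e_t|\le C\big(h|X_t-x(t)|+|\theta-\theta_0|hx(t)+h^2x(t)^2\big).$$

The queue is the reflection at zero of $x+\mathcal M+\int e$, where $\mathcal M$ is the martingale part of $X$. Since $x\ge0$, we have $\sup|X-x|\le2\sup|\mathcal M|+2\int|e|$. For each fixed $k$, $\|\sup|\mathcal M|\|_k=O(\sqrt\tau)=o(\rho)$. As $h\tau\to0$, it follows that

$$\big\|\sup|X-x|\big\|_k+\big\|\textstyle\int|e|\big\|_k\le C\rho\,(|\theta-\theta_0|+o(1)).\tag{17}$$

The pulse starts and ends empty, and $v_n/N\le p^*$. Dynkin's formula therefore gives $\mathbb E\int\Delta_t\,dt\le\mathbb E\int(p^*-p_tD_G)\,dt$. By (2), up to time $\hat r\tau$ the integrand is

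$$-\gamma x'+(\kappa+o(1))x'^2+\theta_0hx(1+x')+O(|e_t|).$$

The terms in $x'$ and $xx'$ integrate to zero, and emptying the queue adds $p^*\mathbb EX_{\hat r\tau}$. With (17), this proves part 1.

For part 2, let $-Z$ be the compensated sum in (7) divided by $sh\int x^2$. The compensated sum has second moment $(1-1/\lambda+o(1))\int x^2$ and fourth moment $O(Q^4\tau^2)$. This gives the claims about $Z$. The compensator equals

$$-(\theta-\theta_0)\,sh\int x^2+O\Big(|\theta-\theta_0|\,h\int x\,(\nu X+|X-x|)+h^2\int xX^2\Big).$$

Dividing by $sh\int x^2$ and using (17) bounds $Z'$. ∎

Now take any policy and any distribution of scenarios. Let $\sigma$ be the hitting time of $\bar L$, let $\mathcal R_t=\mathbb E\int_0^t\Delta$, and put $\xi_t=D_G(p_t,hX_t)-a_{X_t}$. By (P2), $\xi_t^2\le C\Delta_t$ before $\sigma$. Let $m$ be the stationary law for the rates $a_n$ on $\{0,\dots,\bar L\}$.

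**Lemma 4.** *For $t\le\ell^{10}$ and $|u|\le1$, where $u$ may depend on the scenario,*

$$\mathbb E\Big|\int_0^{t\wedge\sigma}(u(X)-m(u))\Big|\le C\big(\ell^{11/4}+\ell\sqrt{t(1+\mathcal R_t)}\big),\tag{18}$$

$$\mathbb E\int_0^{t\wedge\sigma}hX\,\mathbf 1\{X\ge L\}+\ell^{9/4}\,\mathbb P(\sigma\le t)\le C(1+\mathcal R_t).\tag{19}$$

*Proof.* With $U$ from Lemma 3(3), the integral in (18) equals $U_0-U_{X_{t\wedge\sigma}}+\int\xi\,(U_{X+1}-U_X)$ plus a martingale of variance at most $C\ell^2t$. Cauchy–Schwarz gives (18).

For (19), take instead $U_0=0$ with increments $U_{n+1}-U_n=\eta_n=\sqrt{hn}\min\{1,e^{(n-L)/\ell}\}$. Note that $\eta_n-\eta_{n-1}\le(1/\ell+1/n)\eta_n$. For $M\ell\le n<\bar L$ with $M$ large, the drift of $U_X$ is

$$(a_n-1+\xi)\eta_n+\eta_n-\eta_{n-1}\le-c\sqrt{hn}\,\eta_n+C\xi^2.$$

For $n<M\ell$ it is at most $\ell^{-10}$. Apply Dynkin's formula and use $U_{\bar L}\ge c\ell^{9/4}$. ∎

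**Proof of Proposition 4.** By (19), $\mathbb P(\sigma\le T)\to0$. Let $\varepsilon=1/\log\ell$. Call a time $t<T\wedge\sigma$ *active* if $X_{t-}\ge\varepsilon Q$. Call it *near* if $|p_t-p^*|\le\varepsilon$, and *far* otherwise. By (19), the expected active time is at most $C\tau/\varepsilon$.

For $L\le n<\bar L$, Proposition 1 gives $|p_n-p^*|=o(\varepsilon)$ and $1-a_n\ge k\sqrt n$, where $k=(1-o(1))\sqrt{\theta h/\kappa}$. In these states (P2) gives $\Delta_t=(\kappa+o(1))\xi_t^2$ at near times, and $\Delta_t\ge c\varepsilon\max\{\varepsilon,|\xi_t|\}$ at far times.

*Step 1: A continuous upper envelope.* Define

$$u_t=|\xi_t|\mathbf 1\{\text{active, near}\},\qquad W_t=\int_0^t\mathbf 1\{\text{active}\}\big(d\mathcal M+\xi\,\mathbf 1\{\text{far}\}\,dt\big).$$

Then $\mathbb E\sup|W|\le C\sqrt{\tau/\varepsilon}+C\rho/\varepsilon=o(\varepsilon Q)$. We work on the event that $\sigma>T$ and $\sup|W|\le\varepsilon Q/4$, whose probability tends to one.

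Let $z\ge0$ solve $z'=u-k\sqrt z$, with $z=0$ for $t\le0$. It has compact support because $u=0$ after $T$. While $X-z>\varepsilon Q$, time is active and $d(X-z)\le dW$. Considering the last time at which $X-z\le\varepsilon Q$ gives

$$X_t\le z_t+2\varepsilon Q\qquad(t\le T).\tag{20}$$

Since $\int z'\sqrt z=0$, we have $\int u^2=\int z'^2+k^2\int z$. Thus $\zeta(r)=z_{\tau r}/Q$ satisfies

$$S_T/\rho\ge(\kappa-o(1))\int u^2/\rho\ge(1-o(1))\,\mathcal E_\theta(\zeta).\tag{21}$$

Also $\sup\zeta^{3/2}\le\frac32\int\sqrt\zeta\,|\zeta'|\le C\mathcal E_\theta(\zeta)$. Hence $\sup_{t\le T}X_t=O_P(Q)$.

*Step 2: Information.* Each $\mathcal L_j$ is affine and nonnegative on $[c_L,c_H]$. On $\Theta$ it is therefore at least a constant times its maximum, so $\mathcal I$ has bounded jumps. The functions $\sqrt F$ and $\sqrt{\bar F}$ are Lipschitz, since $F$ and $\bar F$ are nonnegative with bounded second derivatives. It follows that the compensator of $\mathcal I$ grows at rate at most $Ch^2X^2$, whatever the price. At near times its rate is $(J+o(1))h^2X^2$.

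Apply (18) to $u(n)=(n/L)^2\mathbf 1\{n<L\}$. The expected contribution of states below $L$ is at most

$$C\ell^{-4}T+C\ell^{-4}\log^4\ell\,\big(\ell^{11/4}+\ell\sqrt{T\rho}\big)=o(I).$$

Far times with $X\ge L$ have total length at most $CS_T/\varepsilon^2$. They contribute $O_P(h^2Q^2\rho/\varepsilon^2)=O_P(\nu^2I/\varepsilon^2)=o_P(I)$.

Let $\chi(r)=X_{\tau r}\mathbf 1\{X_{\tau r}\ge L\}/Q$ on $[0,T/\tau]$, and zero elsewhere. By (19), $\int\chi=O_P(1)$. By (20),

$$\int(\chi^2-\zeta^2)^+\le4\varepsilon\int\chi=o_P(1).\tag{22}$$

The compensator at $T$ is therefore $O_P(I)$. As the jumps are bounded, $\mathcal I_T$ differs from it by $O_P(\sqrt I)$. Consequently

$$\mathcal I_T/I\le J\int\chi^2+o_P(1)\le J\int\zeta^2+o_P(1).\tag{23}$$

Part 1 follows from (21), (23), and Lemma 1.

*Step 3: Near equality.* Under the hypotheses of part 2, (21)–(23) and Lemma 1 show that, in probability, $\zeta$ approaches a translate of $\zeta_{\theta,i(\theta)}$ uniformly and $\int|\chi^2-\zeta^2|\to0$. After a shift of size $o_P(1)$, the translate is thus supported in $[0,T/\tau]$.

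By (20), it remains to exclude $X_{\tau r_1}/Q\le\zeta(r_1)-\eta$ for a fixed $\eta>0$ and some $r_1\in[0,T/\tau]$. At active times $dX\le u\,dt+dW$. Cauchy–Schwarz and (21) give, for $r\ge r_1$,

$$\chi(r)\le X_{\tau r_1}/Q+2\varepsilon+C\sqrt{r-r_1},\qquad \zeta(r)\ge\zeta(r_1)-C\sqrt{r-r_1}.$$

Such a gap would therefore persist on an interval of fixed length. This contradicts $\int|\chi^2-\zeta^2|\to0$. ∎

### A.3. Unknown Demand Scenario

The usual van Trees inequality involves expected information. Since the cost of information is concave, we need a version with realized information.

**Lemma 5.** *Assume (8) and a continuous prior. Suppose the Bayes regret is both $o(N/\ell^2)$ and $O(\ell^2)$. If $1\ll I_*\ll\ell^{4/3}$, then*

$$\mathbb E\int_0^\infty e^{-t/N}\Delta_t\mathbf 1\{X_t<L\}\,dt\ge\frac N{\ell^2}\Big[\mathbb E\int_0^\infty\frac{e^{-r}B(\theta)}{I_*+\mathcal I_{rN}}\,dr-o(1/I_*)\Big].$$

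*Proof.* Fix a continuous $k:(0,\infty)\to[0,1]$ with compact support. Fix a smooth function $\phi$ with $\phi^2\le\Pi$ and compact support in the interior of $\{\Pi>0\}$.

Suppose $x=X_t/\ell$ lies in the support of $k$, and let $\tilde\theta\in\Theta$ minimize $|p_t-p_{X_t}(G_{\tilde\theta})|$. By continuity the prices $p_{X_t}(G_\theta)$, $\theta\in\Theta$, form an interval. So $p_{X_t}(G_{\tilde\theta})$ is at least as close to each of them as $p_t$ is. Put $\tilde Y=Y(x,\tilde\theta)$, which depends only on the data. Proposition 2(2), (P2), and $\dot Y>0$ give

$$4\kappa\ell^2\Delta_t\ge(1-o(1))(Y(x,\theta)-\tilde Y)^2-\ell^{-4/3}.\tag{24}$$

The posterior density is proportional to $\Pi\mathcal L$. In the next three displays, integrals and derivatives are in $\theta$. Let $Z=\dot Y\phi\,\dot{\mathcal L}/\mathcal L+\ddot Y\phi+2\dot Y\dot\phi$, so that $\phi Z\mathcal L=\partial_\theta(\dot Y\phi^2\mathcal L)$. Integration by parts gives

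$$\int(Y-\tilde Y)\phi Z\mathcal L=-\int\dot Y^2\phi^2\mathcal L.$$

Now use $\dot{\mathcal L}^2/\mathcal L\le\ddot{\mathcal L}+\mathcal I_t\mathcal L$, and integrate the terms in $\dot{\mathcal L}$ and $\ddot{\mathcal L}$ by parts. This gives

$$\int Z^2\mathcal L\le\mathcal I_t\int\dot Y^2\phi^2\mathcal L+C\int\Pi\mathcal L .$$

Expanding $\int[(Y-\tilde Y)\phi+Z/(I_*+\mathcal I_t)]^2\mathcal L\ge0$ yields

$$\int(Y-\tilde Y)^2\phi^2\mathcal L\ge\frac{\int\dot Y^2\phi^2\mathcal L}{I_*+\mathcal I_t}-\frac C{I_*^2}\int\Pi\mathcal L .$$

Put $u_\theta(x)=k(x)\dot Y(x,\theta)^2\phi(\theta)^2/(4\kappa\Pi(\theta))$. With (24) we obtain, uniformly in $t$,

$$\ell^2\,\mathbb E[\Delta_t\mathbf 1\{X_t<L\}]\ge\mathbb E\frac{u_\theta(X_t/\ell)}{I_*+\mathcal I_t}-o(1/I_*).$$

By (4), $\mathcal R_{rN}$ is at most $e^r$ times the Bayes regret. Lemmas 3(2) and 4 then show that $N^{-1}\int_0^{rN}u_\theta(X_t/\ell)\,dt-r\int u_\theta\psi^2dx\to0$ in probability, uniformly for bounded $r$.

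The weight $e^{-r}I_*/(I_*+\mathcal I_{rN})$ is nonincreasing and at most $e^{-r}$. Integration by parts in $r$ therefore lets us replace $u_\theta(X_t/\ell)$ by $\int u_\theta\psi^2dx$. Finally let $k\uparrow1$ and $\phi^2\to\Pi$ in $L^1$, and apply Lemma 2. ∎

**Proof of Theorem 1.** *Upper bound.* By (4), it suffices to add the losses of the three stages. By Proposition 3, the pilot costs $o(\rho)$ and gives $\|\theta_1-\theta\|_4\le C(I^{-1/4}+\nu)$. The main pulse then costs at most $(5C^*/8+o(1))\rho$.

Since $\nu^4I\to0$, the error $Z'$ of the main pulse is $o(I^{-1/2})$ in $L^4$. Therefore

$$\mathbb E(\theta_2-\theta)^2\le\frac{1+o(1)}{i^*(\theta)I},\qquad \mathbb E(\theta_2-\theta)^4=O(I^{-2}).$$

The second bound supplies uniform integrability, and $\ell^{-4/3}=o(1/I)$. By Proposition 2(3), commitment costs at most $(B(\theta)/i^*(\theta)+o(1))\rho=(3C^*/8+o(1))\rho$.

*Lower bound.* We may assume that the Bayes regret is $O(\rho)$. Apply Lemma 5 with $I_*=\eta I$. Its conclusion holds for each fixed $\eta>0$, and so for some sequence $\eta\to0$ the error term is still $o(1/I)$. By (4),

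$$\frac{\text{Bayes regret}}{\rho}\ge\mathbb E\int_0^\infty e^{-r}\,\Xi_r\,dr-o(1),\qquad \Xi_r=\frac{S_{rN}}\rho+\frac{B(\theta)}{\eta+\mathcal I_{rN}/I}.\tag{25}$$

Condition (8) gives $\tau\ll N\ll I\ell^4$. By Proposition 4(1) and the definition of $C^*$, we have $\Xi_r\ge C^*-o_P(1)$ for each $r>0$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 2.** The variable $(\Xi_r-C^*)^-$ is bounded and tends to zero in probability. Hence (25) gives $\mathbb E\int e^{-r}|\Xi_r-C^*|\,dr\to0$. Every subsequence thus has a further subsequence along which $\Xi_r\to C^*$ in probability for almost every $r$.

For such $r$, Proposition 4(1) and the uniqueness of $i^*$ give

$$\mathcal I_{rN}/I-i^*(\theta)\to0,\qquad S_{rN}/\rho\to5C^*/8$$

in probability. Both $\mathcal I$ and $S$ are monotone, so this holds for every $r>0$. Apply Proposition 4(2). ∎

**Proof of Proposition 5.** Suppose that along some sequence the Bayes regret is $\eta\min\{N/\ell^2,\ell^2\}$ with $\eta\to0$. By (19), $\mathbb P(\sigma\le rN)\to0$ for each $r$.

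By Proposition 1(3), a plug-in policy sells at rate at most $1-c/\ell$ when $M\ell\le n<\bar L$. Before $\sigma$, the queue is therefore dominated by $\lceil M\ell\rceil$ plus a stationary $M/M/1$ queue with that load. So $\mathbb E[X_t^2\mathbf 1\{t<\sigma\}]\le C\ell^2$, and $\mathcal I_{rN}=O_P(N/\ell^4)$.

Take $I_*=K(1+N/\ell^4)$, where $K\to\infty$ so slowly that $K\eta\to0$ and $I_*\ll\ell^{4/3}$. Lemma 5 bounds the Bayes regret below by $cK^{-1}\min\{N/\ell^2,\ell^2\}$, a contradiction. ∎

**Proof of Theorem 3.** With $I=\Lambda$ we have $\rho=\mu^{2/5}\Lambda^{3/5}$. Put $T=\min\{N,\ell^4\}/\Lambda$. Then $T\ll N$, $\tau\ll T\ll I\ell^4$, and $\rho\ell^2/T=\Lambda^{8/5}e^{-\Lambda}$.

*Lower bound.* We may assume that the regret is $O(\rho)$ in both scenarios. Let $\theta$ be one scenario and $\theta'$ the other. By Proposition 2(2) and (P2), $\Delta_{G_\theta}(n,p)+\Delta_{G_{\theta'}}(n,p)\ge c/\ell^2$ for $\ell\le n\le2\ell$ and all $p$. Under $\theta$, Lemma 4 shows that the queue spends an asymptotically positive fraction of $[0,T]$ in these states.

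Consider the observable event $\mathcal A=\{\int_0^T\Delta_{G_{\theta'}}(X_t,p_t)\,dt\ge c_1T/\ell^2\}$. For small $c_1>0$ we get $\mathbb P_\theta(\mathcal A)\to1$. Markov's inequality gives $\mathbb P_{\theta'}(\mathcal A)\le C\Lambda^{8/5}e^{-\Lambda}$. A change of measure and then Taylor's theorem give, under $\theta$ at time $T$,

$$(1-o_P(1))\Lambda\le\log\frac{\mathcal L(\theta)}{\mathcal L(\theta')}\le(\theta-\theta')(\log\mathcal L)'(\theta)+\tfrac12(\theta-\theta')^2\,\mathcal I_T .$$

The score $(\log\mathcal L)'(\theta)$ is a martingale with bounded jumps and quadratic variation at most $\mathcal I_T=O_P(\Lambda)$. It is therefore $O_P(\sqrt\Lambda)$, and $\mathcal I_T/\Lambda\ge i_0-o_P(1)$. Proposition 4(1) gives $S_T/\rho\ge A(\theta)i_0^{3/5}-o_P(1)$, which proves the lower bound because $T\ll N$.

For policies attaining the bound, $S_T/\rho-A(\theta)i_0^{3/5}\to0$ in probability. Proposition 4(2) then gives the shape.

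*Upper bound.* Fix $\eta>0$ and proceed in independent rounds. In each round, run a pilot at scale $\sqrt\Lambda$ and let $\theta_0$ be the scenario nearest to its estimate. Then run a pulse with guess $\theta_0$ and level $(1+\eta)i_0$. Accept $\theta_0$ if the log likelihood ratio of this pulse favors it by at least $\Lambda'=(1+\eta/2)\Lambda$. Otherwise start a new round.

By Proposition 3, the guess is right with probability $1-o(1)$. In that case the log likelihood ratio has drift $(J/2+o(1))(\theta_p-\theta_o)^2h^2X_t^2$ and martingale part $O_P(\sqrt\Lambda)$. It thus equals $(1+\eta+o_P(1))\Lambda$.

The expected number of rounds is therefore $1+o(1)$, and their expected total loss is at most $\rho\,[A(\theta)((1+\eta)i_0)^{3/5}+o(1)]$. By Markov's inequality for the likelihood ratio, a wrong scenario is accepted with probability at most $Ce^{-\Lambda'}$.

After acceptance, commit to $\theta_0$. A correct commitment costs $o(1)$ by (16), because $N$ is polynomial in $\ell$. If $N\le\ell^4$, wrong commitments contribute at most $Ce^{-\Lambda'}N/\ell^2=o(\rho)$.

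If $N>\ell^4$, also monitor the likelihood ratio against $\theta_0$ from the time of acceptance. If it reaches $N$, empty the queue, at cost $O(L)$, and commit to the other scenario. A correct commitment is abandoned with probability at most $1/N$, which costs $O(1)$.

Under a wrong commitment, (P1) and Pinsker's inequality show that the log likelihood ratio has drift at least $ch^2n^2$ in each state $n<L$. Optional stopping gives $\mathbb E\int h^2X^2\mathbf 1\{X<L\}\le C\log N$ up to the switch. By Proposition 2(1), the loss is at most $C\ell^2h^2(n+1)^2$ for $n<L$. The expected time in state 0 is at most a constant times one plus that in state 1, and state $L$ contributes $o(1)$ as in (16).

Wrong commitments therefore contribute at most $Ce^{-\Lambda'}\ell^2\log N=o(\rho)$, since now $e^\Lambda=\ell^{4/5}$. Letting $\eta\downarrow0$ completes the proof. ∎

## References

Afèche P, Ata B (2013) Bayesian dynamic pricing in queueing systems with unknown delay cost characteristics. *Manufacturing Service Oper. Management* 15(2):292–304.

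Ata B, Barjesteh N (2023) An approximate analysis of dynamic pricing, outsourcing, and scheduling policies for a multiclass make-to-stock queue in the heavy traffic regime. *Oper. Res.* 71(1):341–357.

Bouin E, Dolbeault J, Schmeiser C (2018) A variational proof of Nash's inequality. arXiv:1811.12770.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4):965–980.

Carlen EA, Loss M (1993) Sharp constant in Nash's inequality. *Internat. Math. Res. Notices* 1993(7):213–215.

Chen H, Frank M (2001) State dependent pricing with a queue. *IIE Trans.* 33(10):847–860.

Chen X, Hong G, Liu Y (2026) Queueing-aware learning for multi-price dynamic pricing. arXiv:2612.02534.

Chen X, Liu Y, Hong G (2024) An online learning approach to dynamic pricing and capacity sizing in service systems. *Oper. Res.*; arXiv:2009.02911.

den Boer AV, Zwart B (2015) Dynamic pricing and learning with finite inventories. *Oper. Res.* 63(4):965–978.

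Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1(1–2):59–79.

Inoue Y, Ravner L, Mandjes M (2023) Estimating customer impatience in a service system with unobserved balking. *Stochastic Systems*; arXiv:2005.03576.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper. Res.* 62(5):1142–1167.

Kiefer J, Sacks J (1963) Asymptotically optimum sequential inference and design. *Ann. Math. Statist.* 34(3):705–750.

Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. *Oper. Res.* 66(2):409–425.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1):4–22.

Li S, Johari R, Kuang X, Wager S (2023) Experimenting under stochastic congestion. arXiv:2302.12093.

Lions PL (1984) The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 1(2):109–145.

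Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1):15–24.

Qu T, Varma SM (2026) Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

Rothschild M (1974) A two-armed bandit theory of market pricing. *J. Econom. Theory* 9(2):185–202.
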